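\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newtheorem{pro}{Problem}

\begin{document}

\title{A k-hop Collaborate Game Model: Tight PSPACE-Hardness of Approximation from Three Hops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Revenue maximization on online social networks asks which users a company should invite in order to earn the most from word of mouth. In the k-hop Collaborate Game of Guo and Wu, invitations are sent adaptively and each accepted invitation spreads for $k$ hops. The objective is not adaptive submodular. Their guarantee for the greedy policy can be as small as order $1/n$ on $n$ users, and they asked for a better one. We determine the exponent of the best possible worst-case guarantee for every fixed $k\geq3$ and every fixed revenue vector. Under a size budget, with acceptance probabilities $0$ and $1$, approximation within $n^{1-\varepsilon}$ is PSPACE-hard. Under positive community budgets, approximation within $n^{1/2-\varepsilon}$ is PSPACE-hard even when every user accepts, and also when the acceptance probabilities are uniformly random. The greedy policy attains both exponents in the respective settings. Both hardness results survive when the algorithm may exceed every budget by an arbitrary constant factor. The edges in our instances are independent and the revenue is submodular in every realization, so the hardness comes from deciding what to observe.
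\end{abstract}

\begin{IEEEkeywords}
Collaborate Game model, Revenue maximization, Adaptive strategy, Community budget, Hardness of approximation, PSPACE
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{C}{ompanies} that advertise on online social networks rely on a few invited users to draw in many others. Domingos and Richardson \cite{DR} initiated the algorithmic study of this practice. Kempe et al. \cite{KKT} showed that, in the standard diffusion models, a greedy choice of users is within a constant factor of optimal. A company can do better by watching the effect of one invitation before it sends the next. Golovin and Krause \cite{GK} proved that greedy choice remains near-optimal in this setting, provided that the objective is adaptive submodular.

Guo and Wu \cite{GW1} introduced the k-hop Collaborate Game, in which an activity reaches only users within $k$ hops of its initiator. This restriction destroys adaptive submodularity. In \cite{GW2} they studied Revenue Maximization under the Size Budget (RMSB) and under the Community Budget (RMCB). They obtained constant ratios when $k\leq1$ or all edges are certain. For general RMSB they obtained the ratio $1-e^{-1/\delta}$, under an additional hypothesis on the greedy increments. Here $\delta$ is a curvature bound that can grow linearly with the number $n$ of users. It lies between $106$ and $1060$ on their datasets, and they left open how to obtain a meaningful ratio. For general RMCB they gave no guarantee.

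The weak ratio might be a defect of the curvature analysis, or of the greedy policy. We show that from three hops on it is, in the worst case, a property of the problem. For every fixed $k\geq3$, revenue vector and $\varepsilon>0$, our contributions are as follows:
\begin{enumerate}
\item RMSB with acceptance probabilities in $\{0,1\}$ is PSPACE-hard to approximate within $n^{1-\varepsilon}$. Thus no polynomial-time policy has ratio $\delta^{-1+\varepsilon}$ on all instances unless $\mathrm{PSPACE}=\mathrm{BPP}$ (Theorem \ref{t:size}).
\item RMCB with equal positive budgets is PSPACE-hard to approximate within $n^{1/2-\varepsilon}$. This holds when every user accepts, and also for the uniformly random acceptance probabilities adopted in \cite{GW2}. If the communities must have equal sizes too, the factor $n^{1/3-\varepsilon}$ is still hard (Theorem \ref{t:comm}).
\item All these bounds hold against algorithms that may multiply every budget by an arbitrary constant.
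\item The exponents $1$ and $1/2$ are optimal. Greedy always has ratio at least $1/(2n)$. It has ratio $\Omega(1/\sqrt{n\log n})$ when all budgets are positive and the acceptance probabilities are uniformly random or bounded below by a positive constant (Theorem \ref{t:upper}).
\end{enumerate}

The reduction rests on one feature of the model: an activity reveals the edges of users near its boundary without spreading far beyond them. An invitation can therefore earn almost nothing and yet tell the company whom to invite next. We use this to simulate the search of a random maze. We encode a game against nature in such a maze with a constant gap in search cost, and enlarge the gap by substituting the maze into itself. Finally we place most of the users behind a series of these mazes.

\textbf{Organization:} Section 2 reviews related work, and Section 3 defines the problems. Section 4 gives the guarantees of the greedy policy. Section 5 proves the hardness results, and Section 6 concludes.

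\section{Related Work}
Kempe et al. \cite{KKT} showed that influence maximization is NP-hard to approximate within $n^{1-\varepsilon}$ in general threshold models, where the spread is not submodular. In our setting the non-adaptive problem is monotone submodular and has a constant ratio. For adaptive submodular objectives, Golovin and Krause proved the ratios $1-1/e$ under a size budget \cite{GK} and $1/2$ under a matroid \cite{GKm}. Smith et al. \cite{SKT} introduced the adaptive curvature used in \cite{GW2}. Limited feedback was studied by Peng and Chen \cite{PC} and by Tong and Wang \cite{TW}, and adaptivity gaps were studied in \cite{CP,CPST,AH}. In particular, Chen et al. \cite{CPST} showed that prescribing the seed candidates makes the gap unbounded in the linear threshold model. On the side of hardness, Guo and Wu \cite{GW1,GW2} proved that solving RMSB and RMCB exactly is NP-hard, and Tong et al. \cite{TWDL} proved hardness of exact optimization under a deadline. Golovin and Krause \cite{GK} proved almost linear inapproximability, also with an enlarged budget, for general adaptive optimization. Their instances are not diffusion processes with independent edges.

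Our reduction starts from the theorem of Condon et al. \cite{CFLS} on random debaters, a gap version of Papadimitriou's games against nature \cite{Pap}. Encoding a formula by a route through variable gadgets is familiar from the Canadian traveller problem \cite{PY}. Fried et al. \cite{FSBW} let the traveller observe clauses from such a route. Enlarging a gap by substituting a graph for its own edges was used for longest paths by Karger et al. \cite{KMR}. We measure a maze by cost per unit of success probability, which is essentially the grade of Dumitriu et al. \cite{DTW}. Our upper bounds use the exchange argument of Fisher et al. \cite{FNW} and a moment estimate in the style of Aizenman and Newman \cite{AN}.

\section{Problem and Preliminaries}
In this section, we recall the model of \cite{GW1,GW2} and state the complexity result that we use.

\subsection{Model Recapitulation}
The network is an undirected graph $G=(V,E)$ with $n\geq2$ users. In a random realization $\Phi$, each edge $e$ is \emph{live} with probability $p_e$ and \emph{dead} otherwise. Each user $u$ is willing to accept an invitation with probability $\theta_u$. All these events are independent. The revenue vector $\vec R$ consists of positive integers $R_0\geq\dots\geq R_k$, and we put $R_d=0$ for $d>k$, including $d=\infty$.

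If the users in $S$ are invited, those who accept become \emph{initiators}. Let $d(v)$ be the distance from $v$ to the nearest initiator along live edges. User $v$ is a \emph{participant} if $d(v)\leq k$, and the revenue is
\begin{equation}
f(S,\Phi)=\sum_{v\in V}R_{d(v)}.
\end{equation}
Each term is a maximum over the initiators, so $f(\cdot,\phi)$ is monotone and submodular for every realization $\phi$.

A policy $\pi$ invites distinct users one at a time. After inviting $u$, it learns whether she accepts. If she does, it also learns the state of every edge that has an endpoint within live distance $k-1$ of $u$. We write $f_{avg}(\pi)$ for its expected revenue, and $\Delta(u|\psi)$ for the expected marginal revenue of $u$ given the observations $\psi$.

\subsection{Problem Definition}
\begin{pro}[RMSB]
Given a network, an acceptance vector $\vec\theta$ and a budget $b$, maximize $f_{avg}(\pi)$ over policies that never send more than $b$ invitations.
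\end{pro}
\begin{pro}[RMCB]
Given a network, an acceptance vector $\vec\theta$, a partition of $V$ into communities $C_i$ and budgets $\vec b=(b_i)$, maximize $f_{avg}(\pi)$ over policies that never invite more than $b_i$ users of any $C_i$.
\end{pro}
RMSB is the case of a single community. We denote the optimum by $\OPT(\vec b)$ and regard $k$ and $\vec R$ as constants. By \emph{uniform acceptance} we mean that, after the rest of the instance is fixed, the $\theta_u$ are drawn independently and uniformly from $[0,1]$ and shown to the policy. In that case $f_{avg}$ and $\OPT$ are also averaged over $\vec\theta$.

\begin{defn}
Let $\beta\geq1$ be an integer. A class of instances is \emph{hard within $\alpha(n)$ with slack $\beta$} if, given an instance and a number $\tau\geq1$, it is PSPACE-hard to distinguish $\OPT(\vec b)\geq\alpha(n)\tau$ from $\OPT(\beta\vec b)\leq\tau$.
\end{defn}

\begin{rem}\label{r:policy}
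Such hardness also excludes efficient policies. Suppose that a randomized polynomial-time policy with budgets $\beta\vec b$ always has expected revenue at least $3\,\OPT(\vec b)/\alpha(n)$. This is at least $3\tau$ in the first case and at most $\tau$ in the second. Revenues lie in $[0,R_0n]$, so $O(n^2)$ simulations tell the cases apart with bounded error. Hence $\mathrm{PSPACE}=\mathrm{BPP}$.
\end{rem}

\subsection{Games against Nature}
A \emph{stochastic formula} is a CNF formula whose variables $x_1,\dots,x_\nu$ are each labelled \emph{chosen} or \emph{random}. They are set in order. A random variable is set by a fair coin. A chosen variable is set by a player who knows all earlier values.

Condon et al. \cite{CFLS} proved that $\mathrm{PSPACE}=\mathrm{RPCD}(\log n,1)$. That is, for every language in PSPACE there is a debate of polynomial length, between a player and an opponent who writes uniformly random bits, with the following property. A polynomial-time verifier uses logarithmically many random bits and reads a constant number of bits of the debate. On inputs in the language, the player can make it accept with probability $1$. On other inputs, it rejects with at least a constant overall probability against every strategy.

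\begin{lem}[\cite{CFLS}]\label{l:ssat}
There are constants $w\geq1$ and $\gamma\in(0,1)$ for which the following is PSPACE-hard. Given a stochastic formula with $m\geq1$ nonempty clauses of at most $w$ literals, distinguish between:
\begin{itemize}
\item YES: some strategy always satisfies all clauses;
\item NO: every strategy satisfies at most $(1-\gamma)m$ clauses in expectation.
\end{itemize}
\end{lem}
\begin{proof}
Take the verifier for a PSPACE-complete language. We may assume that it reads between $1$ and $w$ bits. For each of its random strings and each sequence of answers that leads to rejection, write the clause forbidding those answers. Each string contributes at most $2^w$ clauses, and each rejecting string contributes a violated one. If no clause is written, output a unit clause on a chosen variable.
\end{proof}

\section{Algorithm}
In this section, we prove the guarantees that our hardness results will match. Algorithm \ref{a1} is the adaptive greedy policy $\pi^g$, called RMCBSolver in \cite{GW2}. With one community it is their RMSBSolver.

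\begin{algorithm}[!t]
\caption{\textbf{Adaptive greedy policy $\pi^g$} \cite{GW2}}\label{a1}
\begin{algorithmic}[1]
\STATE $H\leftarrow\emptyset$, $\psi\leftarrow\emptyset$
\WHILE{some $u\notin H$ can be added to $H$ within the budgets}
\STATE Invite such a user $u$ with the largest $\Delta(u|\psi)$
\STATE Add $u$ to $H$ and the new observations to $\psi$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{l:greedy}
For every fixed set $S$ within the budgets, $f_{avg}(\pi^g)\geq\frac12\E[f(S,\Phi)]$.
\end{lem}
\begin{proof}
Match the $j$-th user $u$ of $S\cap C_i$ with the step at which $\pi^g$ sends its $j$-th invitation to $C_i$. Let $\psi_u$ be the observations just before that step. Monotonicity and submodularity of $f(\cdot,\phi)$ give
\[
\E[f(S,\Phi)]\leq f_{avg}(\pi^g)+\sum_{u\in S}\E[\Delta(u|\psi_u)].
\]
At its step, $u$ is either available or already invited. So $\Delta(u|\psi_u)$ is at most the marginal revenue of the greedy choice. Distinct users have distinct steps, and hence the sum is at most $f_{avg}(\pi^g)$.
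\end{proof}

Let $A_u$ be the number of users within live distance $k$ of $u$, and let $\mu=\max_u\E[A_u]$.

\begin{lem}\label{l:ball}
For $k\geq1$ we have $\E[\max_uA_u]\leq ek\mu\lceil\ln n\rceil$.
\end{lem}
\begin{proof}
Fix $u$, $j\geq2$ and users $v_1,\dots,v_{j-1}$. A \emph{witness} is a union of paths of length at most $k$ from $u$ to these users. It has at most $jk$ vertices. Order the witnesses, and let $\mathcal E_T$ be the event that $T$ is the first one whose edges are all live. Given that $T$ is live, $\mathcal E_T$ is a decreasing event in the other edges.

Let $A_y^T$ be $A_y$ computed without the edges of $T$. Cutting each live path from $u$ at its last vertex in $T$ gives $A_u\leq\sum_{y\in V(T)}A_y^T$. By Harris's inequality \cite{Har}, an increasing and a decreasing function of independent variables have nonpositive covariance. Hence $\E[A_u\mathbf 1_{\mathcal E_T}]\leq jk\mu\Pr[\mathcal E_T]$.

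Summing over $T$ and $v_1,\dots,v_{j-1}$ gives $\E[A_u^j]\leq jk\mu\,\E[A_u^{j-1}]$, so $\E[A_u^j]\leq(jk\mu)^j$. Therefore $\E[\max_uA_u]\leq n^{1/j}jk\mu$ for all $j\geq1$. Take $j=\lceil\ln n\rceil$.
\end{proof}

Let $P_{max}\leq R_0n$ be the largest revenue of a single initiator when all edges are live. When $R_0>R_1$, the curvature bound of \cite{GW2} is $\delta=P_{max}/(R_0-R_1)$.

\begin{thm}\label{t:upper}
Let $k\geq1$. For RMSB and RMCB:
\begin{enumerate}
\item On every instance,
\[
f_{avg}(\pi^g)\geq\frac{R_0}{2P_{max}}\OPT(\vec b)\geq\frac{1}{2n}\OPT(\vec b).
\]
\item If all budgets are positive and all $\theta_u\geq\theta_0$, then
\[
f_{avg}(\pi^g)\geq\frac{\theta_0R_k}{2R_0\sqrt{ekn\lceil\ln n\rceil}}\OPT(\vec b).
\]
For positive budgets and uniform acceptance, this holds with $\theta_0=1/2$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\Theta$ be the largest value of $\sum_{u\in S}\theta_u$ over feasible sets $S$. The maximizing set earns at least $R_0\Theta$ in expectation. Every policy has at most $\Theta$ initiators in expectation, so $\OPT(\vec b)\leq P_{max}\Theta$. Lemma \ref{l:greedy} gives the first part.

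For the second part, let $B$ be the largest size of a feasible set. Such a set earns at least $\theta_0R_kB$. A user attaining $\mu$ is feasible alone and earns at least $\theta_0R_k\mu$. Thus $f_{avg}(\pi^g)\geq\frac12\theta_0R_k\sqrt{B\mu}$. By Lemma \ref{l:ball},
\begin{align*}
\OPT(\vec b)&\leq R_0\min\{n,\ Bek\mu\lceil\ln n\rceil\}\\
&\leq R_0\sqrt{B\mu}\sqrt{ekn\lceil\ln n\rceil}.
\end{align*}
Neither the two sets nor this bound depend on $\vec\theta$, so the argument can be averaged over $\vec\theta$.
\end{proof}

\begin{rem}
These ratios can be attained, up to constant factors, without exact marginals. The sets in the proof are easy to find, once the values $\E[A_u]\in[1,n]$ have been estimated by sampling.
\end{rem}

\section{Theoretical Analysis}
In this section, we reduce stochastic formulas to mazes, mazes to lock graphs, and lock graphs to networks. The following example shows the mechanism of the last step.

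\begin{exmp}
Let $k=3$. Take a path $a,s,t,z$ and attach $M$ leaves to $z$, all by certain edges. Attach $M$ further users, called keys, to $t$ by edges of probability $1/M$. Only $a$ and the keys accept invitations. Any two invitations fixed in advance earn $O(1)$ in expectation. Inviting $a$ does not reach the leaves, but it reveals all edges at $t$. With probability at least $1-1/e$ some key has a live edge, and inviting that key reaches all $M$ leaves.
\end{exmp}

\subsection{Mazes}
\begin{defn}[Maze]
A \emph{maze} is a graph with undirected \emph{corridors}, directed \emph{arcs}, a source $s$ and a sink $t$. Each vertex $v$ is independently \emph{passable} with probability $\omega_v$, and \emph{blocked} otherwise. The source and the heads of all arcs have $\omega_v=1$. The source meets only outgoing arcs, and the sink meets only incoming arcs.

A vertex is \emph{reached} if a path from $s$ leads to it using only passable vertices, corridors and bought arcs in their own direction. A strategy sees the set of reached vertices. It may buy, at cost $1$, any arc whose tail is reached. It may use private randomness and may stop at any time.
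\end{defn}

Our lower bounds hold for all strategies. Our upper bounds use strategies of a restricted form, which a policy can imitate. A \emph{plain} strategy keeps a set of \emph{visited} vertices, initially $\{s\}$, and has two kinds of step:
\begin{enumerate}
\item Buy an arc whose tail is visited. Its head becomes visited.
\item Test an unvisited vertex joined by a corridor to a visited one. If it is passable, it becomes visited, and the next step must buy an arc leaving it.
\end{enumerate}
Its decisions depend only on the results of its tests.

\begin{defn}
A maze is \emph{$c$-easy} if some plain strategy always visits $t$ and has expected cost at most $c$. It is \emph{$h$-hard} if every strategy satisfies
\[
\E[\mathrm{cost}]\geq h\Pr[t\text{ is reached}].
\]
\end{defn}

\begin{lem}\label{l:base}
There is a constant $\eta>0$ with the following property. From a formula as in Lemma \ref{l:ssat}, we can compute in polynomial time a maze and polynomially bounded numbers $c\geq1$ and $h\geq(1+3\eta)c$. The maze is $c$-easy in the YES case and $h$-hard in the NO case.
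\end{lem}
\begin{proof}
Delete the variables that occur in no clause. Let $d_i\geq1$ be the number of clauses that contain $x_i$ or its negation, and let $D=\sum_id_i$. Then $m\leq D\leq wm$. Put
\[
\eta=\frac{1}{\lceil70w/\gamma\rceil},\qquad q=\frac{\eta}{6D+m}.
\]

\emph{Construction.} We first describe a \emph{track}. All paths below are directed and have new inner vertices, and $\omega_v=1$ unless stated otherwise.
\begin{itemize}
\item A path of $3D$ arcs leads from $s$ to a vertex $u_0$.
\item Variable $x_i$ has two \emph{literal vertices} $v_i^0,v_i^1$, which stand for its two values. Each has an arc to a vertex $u_i$.
\item If $x_i$ is chosen, a path of $d_i$ arcs leads from $u_{i-1}$ to each of $v_i^0,v_i^1$.
\item If $x_i$ is random, a corridor joins $u_{i-1}$ to a \emph{coin} $r_i$ of probability $1/2$. A path of $d_i$ arcs leads from $r_i$ to $v_i^1$, and a path of $2d_i$ arcs leads from $u_{i-1}$ to $v_i^0$.
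\item Each clause has an \emph{exit}, joined by corridors to the literal vertices that satisfy it. Another $6D$ exits are joined by corridors to $u_\nu$. Every exit has probability $q$ and an arc to $t$.
\end{itemize}
An \emph{honest route} goes from $s$ to $u_\nu$ and uses each coin that is passable. All honest routes have the same number $\lambda$ of arcs. This number depends on the coins, and $4D\leq\lambda\leq6D$. Put
\[
L=\E[\lambda],\quad c=(1+4\eta)L/\eta,\quad h=(1+8\eta)L/\eta.
\]
Since $\eta\leq1/70$, we have $h\geq(1+3\eta)c$. The maze consists of $\eta^{-2}$ tracks and one path of $\lceil h\rceil$ arcs from $s$ to $t$. These branches share only $s$ and $t$.

\emph{YES case.} Follow an honest route in a track, testing each coin on arrival. Interpret a passable coin as the value $1$, and set the chosen variables by the winning strategy. At $u_\nu$ every exit of the track has a visited neighbor. Test the exits, and leave through the first passable one. If there is none, start the next track. If all tracks fail, buy the long path.

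This strategy is plain. Each track succeeds with probability at least $1-e^{-\eta}\geq\eta/(1+\eta)$, and all fail with probability at most $e^{-1/\eta}\leq\eta$. As $\lceil h\rceil\leq2L/\eta$, the expected cost is at most
\[
(1+\eta)L/\eta+1+2L\leq c.
\]

\emph{NO case.} We first show that a single track is $h$-hard. It suffices to consider a deterministic strategy. Run it with all exits blocked. Let $\Gamma$ be the cost of this run, and let $X$ be the number of exits that have a reached neighbor in it. Both depend only on the coins. The true run agrees with this one unless one of those $X$ exits is passable. All exits are blocked with probability at least $1-\eta$. Hence
\begin{equation}\label{e:blocked}
\Pr[t\text{ reached}]\leq q\E[X],\quad \E[\mathrm{cost}]\geq(1-\eta)\E[\Gamma].
\end{equation}
Let $\rho=(6D+(1-\gamma)m)/L$, so that $1\leq\rho\leq2$. We claim that $\E[X]\leq\rho\,\E[\Gamma]$.

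Nothing random is seen before $u_0$. So either the strategy never reaches $u_0$ and $X=0$, or it always reaches $u_0$. In the latter case we read an assignment from the run with blocked exits. A random variable is $1$ exactly when its coin is passable. A chosen variable $x_i$ takes the value of the literal vertex through which $u_i$ is first reached, or $0$ if $u_i$ is never reached. No later coin is seen before $u_i$ is reached, so this is a legal strategy for the formula. The number $Z$ of clauses it satisfies therefore has $\E[Z]\leq(1-\gamma)m$. We show that, for all values of the coins,
\begin{equation}\label{e:point}
X-\rho\Gamma\leq6D+Z-\rho\lambda.
\end{equation}

Suppose that $u_\nu$ is reached. Let $Y$ be the sum of $d_i$ over those $i$ for which the literal vertex opposite to the assigned value is reached. Then $X\leq6D+Z+Y$. Also $\Gamma\geq\lambda+Y$, for the following reasons. For a chosen variable, the opposite literal needs a second path of $d_i$ arcs. For a passable coin, it needs $2d_i$ arcs where the honest route has $d_i$. For a blocked coin, it cannot be reached. Since $\rho\geq1$, (\ref{e:point}) follows.

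Suppose that $u_\nu$ is not reached. Each reached literal vertex of $x_i$ needs at least $d_i$ arcs of its own and is adjacent to at most $d_i$ exits. So $X\leq\Gamma-3D$, and the left side of (\ref{e:point}) is at most $-3\rho D$. The right side is at least $6D-6\rho D\geq-3\rho D$.

The right side of (\ref{e:point}) has expectation at most $0$, which proves the claim. By (\ref{e:blocked}), the track is hard with parameter
\begin{align*}
\frac{1-\eta}{q\rho}&=(1-\eta)\,\frac L\eta\cdot\frac{6D+m}{6D+(1-\gamma)m}\\
&\geq(1-\eta)\Big(1+\frac{\gamma}{7w}\Big)\frac L\eta\geq(1-\eta)(1+10\eta)\frac L\eta\geq h.
\end{align*}
The long path is also $h$-hard. Now take a strategy for the whole maze. Its purchases in one branch form a strategy for that branch, with the other branches serving as private randomness. So its expected cost there is at least $h$ times the probability of reaching $t$ through that branch. Summing over the branches finishes the proof.
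\end{proof}

\subsection{Enlarging the Gap}
For mazes $\mathcal A$ and $\mathcal B$, define $\mathcal A[\mathcal B]$ by replacing each arc $(u,v)$ of $\mathcal A$ with an independent copy of $\mathcal B$. The source of the copy is identified with $u$ and its sink with $v$, and $u,v$ keep their probabilities. The result is again a maze.

\begin{lem}\label{l:sub}
If $\mathcal A$ is $c_1$-easy and $\mathcal B$ is $c_2$-easy, then $\mathcal A[\mathcal B]$ is $c_1c_2$-easy. If $\mathcal A$ is $h_1$-hard and $\mathcal B$ is $h_2$-hard, then $\mathcal A[\mathcal B]$ is $h_1h_2$-hard.
\end{lem}
\begin{proof}
For the first statement, follow the plain strategy for $\mathcal A$ and replace each purchase by the plain strategy for $\mathcal B$. The latter starts by buying an arc out of its source, so the result is plain. The decision to enter a copy is independent of its inner vertices. This gives expected cost at most $c_1c_2$.

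For the second statement, fix a strategy. Call a copy \emph{crossed} once one of its arcs into its sink is bought. A path can enter a copy only at its source and leave only at its sink. So the purchases in one copy form a strategy for $\mathcal B$, with everything outside its interior as private randomness. Summing over the copies,
\[
\E[\mathrm{cost}]\geq h_2\,\E[\text{number of crossed copies}].
\]
Next regard the interiors of all copies as private randomness, and buy an arc of $\mathcal A$ when its copy is crossed. This is a strategy for $\mathcal A$ that reaches the same vertices of $\mathcal A$. The last expectation is therefore at least $h_1\Pr[t\text{ is reached}]$.
\end{proof}

\subsection{Lock Graphs}
A network has no directed edges, and its budget must hold in every realization. The next step deals with both differences.

\begin{defn}[Lock graph]
A \emph{lock graph} is an undirected graph on a vertex set $U$, with two vertices $s,t$. Each $v$ is independently passable with probability $\omega_v$, and $\omega_s=1$. Initially only $s$ is \emph{open}. A vertex is \emph{exposed} if it is open or has an open neighbor. A strategy sees the states of the exposed vertices, and a \emph{move} opens one that is passable.
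\end{defn}

Here a strategy is \emph{plain} if it acts only by \emph{trying} exposed vertices and uses only the results of its tries. A try opens the vertex if it is passable, and counts as a move only then.

We call probabilities $\vec\omega'$ \emph{close} to $\vec\omega$ if $\omega'_s=1$ and $|\omega'_v-\omega_v|\leq1/(48|U|)$ for all $v$. Replacing $\vec\omega$ by $\vec\omega'$ changes the probability of any event by at most $1/48$.

\begin{lem}\label{l:lock}
Fix $\beta'\geq1$. From a formula as in Lemma \ref{l:ssat} and an integer $\ell\geq1$ in unary, we can compute in polynomial time a lock graph and a polynomially bounded integer $b_0\geq1$. For all close probabilities:
\begin{itemize}
\item in the YES case, a plain strategy opens $t$ within $b_0$ moves with probability at least $3/4$;
\item in the NO case, every strategy opens $t$ within $\beta'b_0$ moves with probability at most $2^{-\ell}$.
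\end{itemize}
\end{lem}
\begin{proof}
Substitute the maze of Lemma \ref{l:base} into itself a constant number of times. By Lemma \ref{l:sub}, we obtain a maze of polynomial size whose parameters satisfy $h\geq10^4\beta'c$. Let $a$ be its number of arcs, and put
\[
T=\lfloor h/48\rfloor,\quad\kappa=\frac1{48T},\quad b_0=\lceil32c\ell\rceil.
\]
Form a \emph{block} by keeping the corridors as edges and replacing each arc $(u,v)$ with $48\ell a/\kappa$ parallel paths $u,g,g',v$. The \emph{gate} $g$ has probability $\kappa$, and its \emph{companion} $g'$ has probability $1$. From $u$ all gates are seen at once, whereas from $v$ they must be inspected one by one. The lock graph consists of $\ell$ blocks in series, the sink of each being the source of the next.

\emph{YES case.} Follow the plain maze strategy in each block. A test becomes a try. To buy $(u,v)$, try its gates until one opens, and then open the companion and $v$. Every successful test is followed by a purchase, so there are at most four moves per purchase.

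Under $\vec\omega$, some arc has no passable gate with probability at most $\ell a\,e^{-48\ell a}\leq1/48$. By Markov's inequality, the maze strategies buy more than $8c\ell$ arcs in total with probability at most $1/8$. Passing to close probabilities adds at most $1/48$. The failure probability is thus less than $1/4$.

\emph{NO case.} Consider one block under $\vec\omega$, and a strategy with at most $T$ moves. A \emph{leak} occurs when opening a companion exposes its gate for the first time and that gate is passable. Each move causes a leak with probability at most $\kappa$. So a leak occurs with probability at most $1/48$.

We simulate the strategy in the maze, with the gates as private randomness, and stop at the first leak. We buy an arc when one of its gates is first opened. In the absence of a leak, the tail of the arc is then already open. By induction, every open maze vertex is reached and the state of every exposed maze vertex is known to the simulation. Indeed, a maze vertex $v$ that is not open can be exposed in only two ways:
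\begin{itemize}
\item by a corridor from an open maze vertex, in which case $v$ is reached exactly when it is passable;
\item by an open companion on an arc into $v$, in which case its gate is open, the arc has been bought and $v$ is reached.
\end{itemize}
The simulation costs at most $T$, so it reaches the sink with probability at most $T/h\leq1/48$. Adding the leak and the change of probabilities, a block is crossed within $T$ moves with probability at most $1/16$.

Nothing in a block, apart from its source, is exposed before that source is opened. So this bound also holds conditionally on the history up to that moment. If $t$ is opened within $\ell T/2$ moves, then at least $\ell/2$ blocks are crossed within $T$ moves each. This has probability at most $2^\ell16^{-\ell/2}=2^{-\ell}$. Finally,
\[
\beta'b_0\leq33\beta'c\ell\leq\ell h/192\leq\ell T/2.\qedhere
\]
\end{proof}

\subsection{From Lock Graphs to Networks}
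Fix $k\geq3$, $\vec R$ and $\beta$, and take the lock graph of Lemma \ref{l:lock} with $\beta'=9\beta$. We build a network with special users called \emph{keys}. We treat two cases together: either all keys have $\theta_u=1$, or they have uniform acceptance. Let $\bar\theta\in\{1,1/2\}$ be the mean acceptance probability. Put $\Lambda=96|U|$, let $M$ be any integer with $\Lambda^2\leq M\leq2^\ell$, and put
\[
p=\frac{\Lambda}{\bar\theta M},\qquad b=8b_0+1.
\]
For $v\neq s$, let $M_v$ be the largest integer in $[0,M]$ for which
\[
\bar\omega_v:=1-(1-\bar\theta p)^{M_v}\leq\omega_v.
\]
Increasing the exponent by one changes this expression by at most $\bar\theta p\leq1/\Lambda$. At exponent $M$ it is at least $1-e^{-\Lambda}$. Hence
\begin{equation}\label{e:close}
|\bar\omega_v-\omega_v|\leq1/\Lambda.
\end{equation}

The network $G$ has the following parts.
\begin{itemize}
\item It contains the lock graph, with all edge probabilities $1$. We call its vertices \emph{locks}.
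\item Each lock $v\neq s$ has $M_v$ keys. Each key is joined to $v$ by its own path of $k-2$ edges. The edge of this path at $v$, called the \emph{key edge}, has probability $p$. The other edges have probability $1$.
\item The lock $s$ has one key, whose path of $k-2$ edges has probability $1$ throughout.
\item A user $z$ is joined to $t$, and $k|U|M$ \emph{leaves} are joined to $z$, all with probability $1$.
\end{itemize}
The number $n_0$ of users satisfies $k|U|M\leq n_0\leq2k|U|M$.

A key is \emph{good} if its key edge is live and it is willing to accept. Call a lock $v\neq s$ passable if it has a good key. A key is at distance $k-2$ from its lock and at distance $k-1$ from the neighboring locks. This gives three facts.
\begin{itemize}
\item[(F1)] Inviting a good key of $v$ reveals the key edges at $v$ and at the neighboring locks, and no other uncertain edge.
\item[(F2)] Inviting any other key reveals no uncertain edge except possibly its own.
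\item[(F3)] If only keys are invited, the leaves participate exactly when a good key of $t$ is invited.
\end{itemize}

\begin{lem}\label{l:net}
In the YES case, some policy invites at most $b$ users of $G$, all of them keys, and earns at least $n_0/8$ in expectation. In the NO case, every policy that invites at most $\beta b$ users, all of them keys, earns at most $Q$ in expectation. Here $Q=O(R_0k\beta b|U|^6)$ does not depend on $M$.
\end{lem}
\begin{proof}
\emph{YES case.} The policy ignores $\vec\theta$. After averaging over $\vec\theta$, keys accept independently with probability $\bar\theta$. The locks are then independently passable with the close probabilities $\bar\omega_v$.

Invite the key of $s$. If it accepts, follow the plain strategy of Lemma \ref{l:lock} for at most $b_0$ moves. To try an exposed lock, invite its keys with live key edges, one by one, until one accepts or none is left. By (F1) the policy knows which keys these are.

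Each such invitation is accepted with conditional probability $\bar\theta\geq1/2$, and at most $b_0$ are accepted. Their expected number is thus at most $2b_0$, and it exceeds $8b_0$ with probability at most $1/4$. Within budget $b$, the leaves therefore participate with probability at least $\frac12(\frac34-\frac14)=\frac14$. There are at least $n_0/2$ leaves, and $R_k\geq1$.

\emph{NO case.} Given $\vec\theta$, the locks $v\neq s$ are independently passable with probabilities $\omega'_v=1-\prod_u(1-p\theta_u)$, where $u$ ranges over the keys of $v$. The mean of $\omega'_v$ is $\bar\omega_v$. Changing one $\theta_u$ changes $\omega'_v$ by at most $p$, so its variance is at most $Mp^2$ by the Efron--Stein inequality. By Chebyshev's inequality and (\ref{e:close}), $\vec\omega'$ fails to be close with probability at most
\[
|U|Mp^2\Lambda^2\leq4|U|\Lambda^4/M.
\]

Fix a vector $\vec\theta$ for which $\vec\omega'$ is close. Declare $s$ open from the start, and declare any other lock open once one of its good keys is invited. Call an invitation \emph{blind} if the lock of the key is not exposed at that time. Call it \emph{lucky} if it is blind and the key edge is live. By (F1) and (F2), the key edge of a blind invitation has not been observed. So a lucky invitation occurs with probability at most $\beta bp$.

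We now turn the policy into a strategy for the lock graph. Represent the willingness of each key $u$ by two independent bits of mean $\theta_u$. The first is used if its key edge is live, and the second if it is dead. Passability is independent of the second bits. The strategy simulates the policy as follows.
\begin{itemize}
\item When a lock becomes exposed, it samples the key edges and first bits of that lock, conditionally on the observed passability. For $s$ no conditioning is needed.
\item It answers a blind invitation as if the key edge were dead, using the second bit. It stops if a later sample contradicts such an answer.
\item It answers other invitations truthfully. When a good key of an exposed lock is invited, it opens that lock.
\end{itemize}
By (F1) and (F2), it can supply all feedback. It makes at most $\beta b\leq\beta'b_0$ moves, so it opens $t$ with probability at most $2^{-\ell}\leq1/M$. Couple its samples with the true realization. The simulation then follows the true run unless a lucky invitation occurs. By (F3), the leaves participate with overall probability at most
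\[
\big(1+2\beta b\Lambda+4|U|\Lambda^4\big)/M.
\]
Multiplying by $k|U|M$ shows that the expected number of participating leaves is $O(k\beta b|U|^6)$.

Every other participant is a lock, or $z$, or lies on the path of a key that is invited or has a live key edge. Their expected number is at most $|U|+1+k(\beta b+1+2|U|\Lambda)$. Each participant pays at most $R_0$.
\end{proof}

\subsection{Main Theorems}
We can now prove the main results. Let $N$ be the length of the formula, and take $\ell=N$. Then $|U|$, $\Lambda$, $b$ and $Q$ are bounded by a polynomial in $N$ that does not depend on $M$. We take $M$ to be a sufficiently high fixed power of $N$. By padding we may assume that $N$ is large, so that $\Lambda^2\leq M\leq2^\ell$. All constructions then take polynomial time.

\begin{thm}\label{t:size}
Fix $k\geq3$, a revenue vector $\vec R$, $\varepsilon>0$ and an integer $\beta\geq1$. For RMSB it is PSPACE-hard to distinguish
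\[
\OPT(b)\geq n/8\quad\text{from}\quad\OPT(\beta b)\leq n^{\varepsilon},
\]
even if all $\theta_u\in\{0,1\}$ and the edge probabilities take only two values. In particular, RMSB is hard within $n^{1-\varepsilon}$ with slack $\beta$.
\end{thm}
\begin{proof}
Use $G$ with $\theta_u=1$ for keys and $\theta_u=0$ for all other users. Inviting a user who is not a key has no effect, so Lemma \ref{l:net} applies to all policies. Choose $M\geq Q^{1/\varepsilon}$. Then $Q\leq n^\varepsilon$. The last statement follows by using $\varepsilon/2$ in place of $\varepsilon$.
\end{proof}

When $R_0>R_1$ we have $\delta\leq R_0n$. By Remark \ref{r:policy}, no polynomial-time policy has ratio $\delta^{-1+\varepsilon}$ on all instances, for any fixed $\varepsilon\in(0,1)$, unless $\mathrm{PSPACE}=\mathrm{BPP}$. The ratio $1-e^{-1/\delta}=\Theta(1/\delta)$ of \cite{GW2} therefore has the optimal exponent.

Theorem \ref{t:size} uses users who never accept. Community budgets can play the same role when everybody is willing.

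\begin{thm}\label{t:comm}
Fix $k\geq3$, a revenue vector $\vec R$, $\varepsilon>0$ and an integer $\beta\geq1$. Consider RMCB with the same positive budget in every community, and either $\vec\theta=\vec1$ or uniform acceptance.
\begin{enumerate}
\item The problem is hard within $n^{1/2-\varepsilon}$ with slack $\beta$.
\item If all communities also have the same size, it is hard within $n^{1/3-\varepsilon}$ with slack $\beta$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $M$ disjoint copies of $G$. For $1\leq i\leq M$, let $C_i$ be the set of keys of copy $i$. Let $C_0$ contain all other users. Give each community budget $b$.

In the YES case, running the policy of Lemma \ref{l:net} in every copy earns at least $Mn_0/8\geq M^2/8$.

In the NO case, take a policy with budgets $\beta b$. At most $\beta b$ copies receive an invitation in $C_0$, and these copies yield at most $\beta bR_0n_0$ in total. Now fix a copy and stop the policy just before its first invitation to a user of $C_0$ in that copy. With the other copies as private randomness, this is a policy for $G$ that invites at most $\beta b$ keys. It earns at most $Q$ there in expectation. Hence
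\[
\OPT(\beta\vec b)\leq\beta bR_0n_0+MQ\leq MQ',
\]
where $Q'=2\beta bR_0k|U|+Q$ does not depend on $M$. The gap is at least $M/(8Q')$, and $n\leq2k|U|M^2$. For a high enough power $M$ of $N$, the gap exceeds $n^{1/2-\varepsilon}$.

For the second part, note that $C_0$ is the largest community. Add isolated users to each other community until it has size $|C_0|$. They contribute at most $M\beta bR_0$ to the revenue, so the gap is at least $M/(8Q'+8\beta bR_0)$. Now $n\leq4k|U|M^3$, and for a high enough power $M$ the gap exceeds $n^{1/3-\varepsilon}$.
\end{proof}

By Theorem \ref{t:upper}, the exponent $1/2$ in the first part is optimal. In the second part the budgets are proportional to the community sizes, as in the experiments of \cite{GW2}. We do not claim that $1/3$ is optimal there.

\subsection{Further Consequences}
Stronger complexity assumptions allow a growing slack, or a factor closer to $n$.

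\begin{cor}
Fix $k\geq3$ and $\vec R$, and consider randomized polynomial-time policies for RMSB with all $\theta_u\in\{0,1\}$.
\begin{enumerate}
\item Suppose that PSPACE is not contained in bounded-error quasi-polynomial time. Then, for every $\varepsilon\in(0,1)$, no policy with budget $2^{(\log n)^{1-\varepsilon}}b$ earns $n^{-1+\varepsilon}\OPT(b)$ on all instances.
\item Suppose that, for some $\sigma\in(0,1)$, PSPACE is not contained in bounded-error time $2^{O(N^\sigma)}$ on inputs of length $N$. Then, for some constant $K$, no policy with budget $b$ has ratio $(\log n)^K/n$ for all large $n$.
\end{enumerate}
\end{cor}
\begin{proof}
For the first part, use $d=\lceil(\log N)^r\rceil$ levels of substitution in Lemma \ref{l:lock}, with a constant $r>1/\varepsilon$. The same proofs then allow slack $\beta=\Omega((1+3\eta)^d)$, with all sizes and running times $N^{O(d)}$. We still have $M\leq2^N$ for large $N$. Now $\log n=O((\log N)^{r+1})$ and $\log\beta=\Omega((\log N)^r)$, so $\log\beta\geq(\log n)^{1-\varepsilon}$ for large $N$. The simulation in Remark \ref{r:policy} takes quasi-polynomial time.

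For the second part, the assumption and Lemma \ref{l:ssat} give a $\sigma'\in(0,1)$ such that formulas of length $N$ cannot be distinguished in bounded-error time $2^{O(N^{\sigma'})}$. Take $M=2^{\lceil N^{\sigma'}\rceil}$ in Lemma \ref{l:net}. Then $Q=(\log n)^{O(1)}$ and the gap is $n/(8Q)$. The reduction and the simulation take time $2^{O(N^{\sigma'})}$.
\end{proof}

\section{Conclusion}
In this paper, we determined the approximability exponents of the k-hop Collaborate Game for every fixed $k\geq3$, assuming $\mathrm{PSPACE}\neq\mathrm{BPP}$. The exponent is $1$ for arbitrary acceptance probabilities. It is $1/2$ for positive community budgets with certain or uniform acceptance. The greedy policy attains both, and a constant multiple of the budget does not improve them. A better guarantee must therefore use some structure of the instance beyond the curvature bound $\delta$.

These are worst-case results, and they are consistent with the good performance of greedy observed in \cite{GW2}. Our reductions do not cover $k=2$, nor a size budget with certain or uniform acceptance. They also leave open the exact exponent for proportional budgets, and whether the hardness survives a slack that is polynomial in $n$.

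\begin{thebibliography}{99}
\bibitem{DR} P. Domingos and M. Richardson, ``Mining the network value of customers,'' in \emph{Proc. KDD}, 2001.
\bibitem{KKT} D. Kempe, J. Kleinberg, and \'E. Tardos, ``Maximizing the spread of influence through a social network,'' in \emph{Proc. KDD}, 2003.
\bibitem{GK} D. Golovin and A. Krause, ``Adaptive submodularity: Theory and applications in active learning and stochastic optimization,'' \emph{J. Artif. Intell. Res.}, vol. 42, 2011.
\bibitem{GW1} J. Guo and W. Wu, ``A k-hop collaborate game model: Adaptive strategy to maximize total revenue,'' arXiv:1910.04125, 2019.
\bibitem{GW2} J. Guo and W. Wu, ``A k-hop collaborate game model: Extended to community budgets and adaptive non-submodularity,'' arXiv:2004.00893, 2020.
\bibitem{GKm} D. Golovin and A. Krause, ``Adaptive submodular optimization under matroid constraints,'' arXiv:1101.4450, 2011.
\bibitem{SKT} J. D. Smith, A. Kuhnle, and M. T. Thai, ``An approximately optimal bot for non-submodular social reconnaissance,'' in \emph{Proc. ACM Hypertext}, 2018.
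\bibitem{PC} B. Peng and W. Chen, ``Adaptive influence maximization with myopic feedback,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{TW} G. Tong and R. Wang, ``Adaptive influence maximization under general feedback models,'' arXiv:1902.00192, 2019.
\bibitem{CP} W. Chen and B. Peng, ``On adaptivity gaps of influence maximization under the independent cascade model with full adoption feedback,'' arXiv:1907.01707, 2019.
\bibitem{CPST} W. Chen, B. Peng, G. Schoenebeck, and B. Tao, ``Adaptive greedy versus non-adaptive greedy for influence maximization,'' arXiv:1911.08164, 2019.
\bibitem{AH} G. de Azevedo and U. Hennebelle, ``Adaptivity gaps for influence maximization: Percolation and depletion,'' arXiv:2611.39973, 2026.
\bibitem{TWDL} G. Tong, R. Wang, Z. Dong, and X. Li, ``Time-constrained adaptive influence maximization,'' arXiv:2001.01742, 2020.
\bibitem{CFLS} A. Condon, J. Feigenbaum, C. Lund, and P. Shor, ``Random debaters and the hardness of approximating stochastic functions,'' \emph{SIAM J. Comput.}, vol. 26, no. 2, 1997.
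\bibitem{Pap} C. H. Papadimitriou, ``Games against nature,'' \emph{J. Comput. Syst. Sci.}, vol. 31, 1985.
\bibitem{PY} C. H. Papadimitriou and M. Yannakakis, ``Shortest paths without a map,'' \emph{Theor. Comput. Sci.}, vol. 84, 1991.
\bibitem{FSBW} D. Fried, S. E. Shimony, A. Benbassat, and C. Wenner, ``Complexity of Canadian traveler problem variants,'' \emph{Theor. Comput. Sci.}, vol. 487, 2013.
\bibitem{KMR} D. Karger, R. Motwani, and G. D. S. Ramkumar, ``On approximating the longest path in a graph,'' \emph{Algorithmica}, vol. 18, 1997.
\bibitem{DTW} I. Dumitriu, P. Tetali, and P. Winkler, ``On playing golf with two balls,'' \emph{SIAM J. Discrete Math.}, vol. 16, 2003.
\bibitem{FNW} M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, ``An analysis of approximations for maximizing submodular set functions II,'' \emph{Math. Program. Study}, vol. 8, 1978.
\bibitem{AN} M. Aizenman and C. M. Newman, ``Tree graph inequalities and critical behavior in percolation models,'' \emph{J. Stat. Phys.}, vol. 36, 1984.
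\bibitem{Har} T. E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 56, 1960.
\end{thebibliography}

\end{document}
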